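# The Exact First-Order Delay of Data-Driven Quickest Change Detection in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A hidden Markov model (HMM) changes at an unknown time from an unknown model $P$ to an unknown model $Q$, and a reference stream from $P$ is observed alongside it. For uniformly ergodic HMMs, earlier tests achieve a worst-case average detection delay (WADD) of order $\log\psi$ at an average run length (ARL) of $\psi$. This paper determines the optimal constant. A single test, which uses only a bound on the pre-change mixing rate, has WADD at most $(1+o(1))\log\psi/J(P,Q)$ for every change in the stationary law of the observations. Here $J$ is the smallest sum of the relative entropy rates from $P$ and $Q$ to one HMM obeying the mixing bound. The hidden and observation spaces are arbitrary standard Borel spaces. Under a domination condition, no test with the same ARL guarantee does better, even if it is tuned to $(P,Q)$. We also give a closed form for the least favorable change under one-step contraction, and show that logarithmic WADD is impossible without a known mixing bound.**

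***Index Terms*—Sequential Change Detection, Hidden Markov Models, Asymptotic Optimality, Relative Entropy Rate.**

## I. Introduction

Quickest change detection (QCD) asks for an alarm soon after the law of a data stream changes, with few false alarms beforehand. For known independent and identically distributed (i.i.d.) models, the optimal WADD at ARL $\psi$ is asymptotic to $\log\psi$ divided by a relative entropy [1]. This theory was extended to dependent data in [2] and to finite-state HMMs in [3]. Those extensions rely on a likelihood model.

This paper concerns the data-driven problem of Zhang, Sun, Herrera and Zou [4], [5]. Both HMMs are unknown, and the detector reads a reference stream generated by the pre-change model.

In [4], [5], a CuSum test based on the maximum mean discrepancy (MMD) was shown to have WADD $\mathcal O(\log\psi)$. It is calibrated with the mixing constants, and it needs a lower bound on the MMD between marginals of a prescribed order. In [6], the MMD approach was extended to mixing processes, again with optimality only in order. Sharp constants are known in other settings. Universal codes were applied to finite-alphabet Markov sources in [7], and optimal sequential tests for composite hypotheses on Markov chains were given in [8]. For unknown i.i.d. laws, first-order optimal delays were obtained in [9], [10], and [9] also treats a two-state Markov example. The delays in [9], [10] are measured after a typical pre-change record, whereas the WADD conditions on the worst one. None of these works identifies the optimal WADD for the problem of [4].

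Our contributions are as follows.

1. We construct one test with ARL at least $\psi$ and WADD at most $(1+o(1))\log\psi/J(P,Q)$ for all pairs with different observation laws (Theorems 1 and 2). It needs no kernel, offset, marginal order or bound on the number of hidden states.
2. We prove a matching lower bound for every pair satisfying a domination condition (Theorem 3).
3. We bound $J$ in terms of the MMD, compute its least favorable value under one-step contraction, and determine the cost of not knowing a mixing bound (Section V).

Several ideas are borrowed. Minimizing a sum of two divergences over a common law goes back to Gutman [11]; for i.i.d. laws it gives twice the Jensen–Shannon divergence (see also [12]). CuSum tests built from supermartingales are developed in [13], and minimization over candidate null laws is used in [9]. Weak compactness and blockwise tests are used for i.i.d. nulls in [14], [15]. The space in Lemma 2 adapts the universal type space of Mertens and Zamir [16]; related universal Markov processes appear in [17]. The main difficulty here is that the null models have arbitrary hidden spaces, so they share neither a parametrization nor a dominating measure.

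## II. Problem Statement

Observations take values in a standard Borel space $\mathsf O$. By the Borel isomorphism theorem, we may fix a compact metric on $\mathsf O$ that generates its σ-field. We write $\mathcal P(\cdot)$ for a space of probability measures, $\alpha(f)=\int f\,d\alpha$, and $\|\alpha-\beta\|=\sup_A|\alpha(A)-\beta(A)|$.

An HMM $S$ has a standard Borel state space, a transition kernel $K_S$ and an emission kernel $E_S$. At time $t\ge1$ it draws a hidden state $X_t\sim K_S(X_{t-1})$ and an observation $X'_t\sim E_S(X_t)$. Let $S^n_\nu$ be the law of $(X'_1,\dots,X'_n)$ when $X_0\sim\nu$. We write $S^n_x$ if $X_0=x$, and $S^n$ if $X_0$ has the stationary law $\pi_S$.

For $R>0$ and $0<\lambda<1$, let $\mathcal C_{\rm erg}(R,\lambda)$ consist of the HMMs with

$$\|K_S^t(x)-\pi_S\|\le R\lambda^t\quad\text{for all }x\text{ and }t\ge1. \tag{1}$$

This is the uniform ergodicity condition of [4]. Let $\mathcal C_{\rm con}(\lambda)\subset\mathcal C_{\rm erg}(1,\lambda)$ consist of the HMMs with

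$$\|K_S(x)-K_S(y)\|\le\lambda\quad\text{for all }x,y. \tag{2}$$

Throughout, $\mathcal C$ is one of these two classes, or its subclass with at most a given finite number of hidden states. The detector knows only $\mathcal C$.

The monitored stream $(X_t,X'_t)$ uses the kernels of an HMM $P$ for $t<\tau$, and those of an HMM $Q$ on the same state space for $t\ge\tau$. An independent reference stream $(Y_t,Y'_t)$ always uses $P$. Both start from $\pi_P$.

**Assumption 1.** *Each of $P$ and $Q$ satisfies (1) with some constants.*

This assumption is in force throughout. A test $T$ is a stopping time of the observed pairs $(X'_t,Y'_t)$. With $\mathcal F_t=\sigma(X_i,X'_i,Y_i,Y'_i:1\le i\le t)$, its delay is measured as in [4] by

$$\mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].$$

Let $\mathrm{ARL}_S(T)$ be the mean of $T$ when the two streams are independent stationary copies of $S$. Since the pre-change model is an unknown member of $\mathcal C$, the problem is to find

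$$\mathrm{WADD}^*(\psi)=\inf\{\mathrm{WADD}(T):\mathrm{ARL}_S(T)\ge\psi\text{ for all }S\in\mathcal C\}. \tag{3}$$

The infimum allows tests tuned to $(P,Q)$. The next assumption is needed only for lower bounds on the delay. Relative entropy is denoted by $\mathrm{KL}$.

**Assumption 2.** *There are $\mu\in\mathcal P(\mathsf O)$ and $C_0<\infty$ such that $\mathrm{KL}(E_P(x)\|\mu)\le C_0$ and $\mathrm{KL}(E_Q(x)\|\mu)\le C_0$ for all $x$, and $\mu^{\otimes n}\ll P^n$ for all $n$.*

It holds on a finite alphabet if every word is possible before the change, as in the example of [4]. It also holds for bounded signals in nondegenerate Gaussian noise.

Some such condition is necessary. Suppose that $P^1(A)=0<Q^1(A)$, and stop at the first visit of $X'$ to $A$ only if it strictly precedes that of $Y'$. This test has finite WADD. By symmetry, it never stops with probability at least $1/2$ under every $S$, so its ARL is infinite.

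### A. The Information Number

Define

$$J=J(P,Q)=\inf_{S\in\mathcal C}\ \limsup_{n\to\infty}\frac{\mathrm{KL}(Q^n\|S^n)+\mathrm{KL}(P^n\|S^n)}{n}. \tag{4}$$

This is the smallest exponential cost at which one no-change model imitates $Q$ in the monitored stream and $P$ in the reference stream. Proposition 2 shows that $J>0$ whenever $P^i\ne Q^i$ for some $i$. Under Assumption 2, the i.i.d. model with law $\mu$ gives $J\le2C_0$.

We use two standard facts [18]. On a compact metric space,

$$\mathrm{KL}(\alpha\|\beta)=\sup_f\{\alpha(f)-\log\beta(e^f)\}=\sup_f\{\alpha(f)+1-\beta(e^f)\}, \tag{5}$$

where $f$ ranges over either the continuous or the bounded measurable functions. Also, along increasing finite partitions that generate the σ-field, the relative entropy on the partition increases to the full relative entropy.

## III. Perturbations and Limits of HMMs

We need two structural properties of $\mathcal C$. The first is that rare restarts preserve the mixing bound exactly.

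**Lemma 1.** *Let $S\in\mathcal C$, let $\nu$ be a law on its states, and let $0<\eta<1$. Put $\chi=(1-\eta)\pi_S+\eta\nu$. Every HMM with transition kernel $\widetilde K(x)=(1-\eta)K_S(x)+\eta\chi$ belongs to $\mathcal C$. Moreover, for any initial laws $\nu_n,\nu'_n$,*

$$J\le\limsup_n\frac{\mathrm{KL}(Q^n\|S^n_{\nu_n})+\mathrm{KL}(P^n\|S^n_{\nu'_n})}{n}. \tag{6}$$

*Proof.* Write $K=K_S$. Condition (2) and the number of states are clearly preserved. The stationary law of $\widetilde K$ is

$$\widetilde\pi=\sum_{j\ge0}\eta(1-\eta)^j\chi K^j=(1-\eta)\pi_S+\eta\bar\nu,$$

where $\bar\nu\ge\eta\nu$ is a probability measure. On signed measures of total mass zero, $\widetilde K$ acts as $(1-\eta)K$. Hence, under (1), for $t\ge1$,

$$\|\widetilde K^t(x)-\widetilde\pi\|=(1-\eta)^t\|K^t(x)-\widetilde\pi K^t\|\le(1-\eta)^t(1+\eta)R\lambda^t\le R\lambda^t.$$

For (6), take $\nu=\sum_{n\ge1}(\nu_n+\nu'_n)/(2n(n+1))$ and keep the emissions of $S$. The resulting model $\widetilde S\in\mathcal C$ satisfies

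$$\widetilde S^n\ge\frac{\eta^2(1-\eta)^n}{2n(n+1)}S^n_{\nu_n},$$

and likewise for $\nu'_n$. Insert $\widetilde S$ into (4) and let $\eta\to0$. ☐

The second property is compactness, which holds although the hidden spaces vary.

**Lemma 2.** *For every sequence $S_k\in\mathcal C$, there are a subsequence and a model $U\in\mathcal C$ with a compact metric state space $H$ such that the following holds. For every $n$ and every continuous $F$ on $\mathsf O^n$, the map $z\mapsto U^n_z(F)$ is continuous, and along the subsequence*

$$\sup_x(S_k)^n_x(F)\longrightarrow\max_{z\in H}U^n_z(F). \tag{7}$$

*Proof.* If $\mathcal C$ bounds the number of states, take a subsequence along which that number is constant and the transition matrices, stationary laws and emission laws converge. The limit has the required properties.

Otherwise, we first map all HMMs into one space. Using weak topologies, define the compact metrizable spaces

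$$Z_0=\mathcal P(\mathsf O),\qquad Z_{j+1}=\mathcal P(\mathsf O)\times\mathcal P(Z_j).$$

Define continuous maps $p_j:Z_{j+1}\to Z_j$ by $p_0(e,\alpha)=e$ and $p_j(e,\alpha)=(e,\alpha\circ p_{j-1}^{-1})$. The projective limit

$$Z=\{(z_j)_{j\ge0}:p_j(z_{j+1})=z_j\text{ for all }j\}$$

is compact and metrizable. For $z\in Z$, write $z_{j+1}=(e(z),\alpha_j)$. The laws $\alpha_j$ are consistent, so Kolmogorov's extension theorem gives a unique $\kappa(z)\in\mathcal P(Z)$ with these marginals. The map $e$ is continuous. So is $\kappa$, because continuous functions of finitely many coordinates are dense in $C(Z)$.

Let $U$ be the HMM on $Z$ with transition kernel $\kappa$ and emission kernel $e$. By induction, $z\mapsto\kappa^t(z)$ is continuous, and so is $z\mapsto U^n_z(F)$ when $F$ is a product of continuous functions of single observations. The Stone–Weierstrass theorem extends the latter to all continuous $F$.

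Given an HMM $S$, set

$$\Phi_0(x)=E_S(x),\qquad\Phi_{j+1}(x)=(E_S(x),K_S(x)\circ\Phi_j^{-1}).$$

Induction gives $p_j\circ\Phi_{j+1}=\Phi_j$. Thus $\Phi^S=(\Phi_j)_{j\ge0}$ is a measurable map into $Z$, and

$$e(\Phi^S(x))=E_S(x),\qquad\kappa(\Phi^S(x))=K_S(x)\circ(\Phi^S)^{-1}.$$

Consequently $U^n_{\Phi^S(x)}=S^n_x$, and $\kappa^t(\Phi^S(x))$ is the image of $K_S^t(x)$ under $\Phi^S$.

Let $H_k$ be the closure of the range of $\Phi^{S_k}$, and let $\pi_k$ be the image of $\pi_{S_k}$. The nonempty closed subsets of $Z$ form a compact space in the Hausdorff metric. Along a subsequence, therefore, $H_k\to H$ in that metric and $\pi_k\to\pi$ weakly.

Each $z\in H$ is a limit of points $z^k=\Phi^{S_k}(x_k)$. Since $\kappa(z^k)$ is carried by $H_k$,

$$\int\operatorname{dist}(\cdot,H)\,d\kappa(z)=\lim_k\int\operatorname{dist}(\cdot,H)\,d\kappa(z^k)=0.$$

Hence $U$ restricts to an HMM on $H$. Total variation does not increase under measurable maps and is jointly weakly lower semicontinuous. Under (1), this gives

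$$\|\kappa^t(z)-\pi\|\le\liminf_k\|\kappa^t(z^k)-\pi_k\|\le R\lambda^t,$$

which also shows that $\pi$ is stationary and carried by $H$. Condition (2) passes to the limit in the same way. Finally, (7) follows from $H_k\to H$ and the uniform continuity of $z\mapsto U^n_z(F)$. ☐

## IV. Main Results

For each $m$, fix a countable uniformly dense set $\mathcal A_m\subset C(\mathsf O^m)$ containing $0$. A *score* is a triple $s=(m,f,g)$ with $f,g\in\mathcal A_m$. Its value on the $k$th block of $m$ samples is

$$s(k)=f(X'_{(k-1)m+1},\dots,X'_{km})+g(Y'_{(k-1)m+1},\dots,Y'_{km}).$$

Its *drift* is $(Q^m(f)+P^m(g))/m$. It is *valid for $S$* if

$$\sup_xS^m_x(e^f)\le1\quad\text{and}\quad\sup_xS^m_x(e^g)\le1.$$

A *cover* is a finite set of scores that contains a valid score for each $S\in\mathcal C$. There are countably many covers. Fix an enumeration $G_1,G_2,\dots$, which does not depend on $P$ or $Q$.

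For $c\ge0$, choose a positive integer $N=N(c)$ with $N\to\infty$ and $\log N=o(c)$ as $c\to\infty$. Put $b=c+\log(2N)$. For each score, run the CuSum recursion

$$\Sigma_0=0,\qquad\Sigma_k=\max\{0,\Sigma_{k-1}+s(k)\},\qquad T_s=\inf\{mk:\Sigma_k>b\}.$$

The test stops once all scores in one of the first $N$ covers have crossed the threshold:

$$T(c)=\min_{j\le N}\ \max_{s\in G_j}T_s. \tag{8}$$

The number of recursions is constant in time and may grow arbitrarily slowly with $c$. We first bound the delay.

**Theorem 1.** *For every $0<a<J$, there is $B<\infty$ such that, for all sufficiently large $c$,*

$$\mathrm{WADD}(T(c))\le\frac{c+\log(2N)}{a}+B.$$

*In particular, $\limsup_{c\to\infty}\mathrm{WADD}(T(c))/c\le1/J$.*

*Proof.* By Proposition 1 below, some cover $G_j$ consists of scores with drift greater than $a$. Take $c$ large enough that $N\ge j$. Divide the times from $\tau$ onward into windows of length $n=\lceil b/a\rceil$.

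For a given window and $s\in G_j$, let $F_s$ be the sum of $s$ over the complete blocks in that window. Apply Lemma 3 below to each stream. Since $b\le na$ and $G_j$ is finite, Chebyshev's inequality gives

$$\mathbb P_\tau\big(F_s\le b\text{ for some }s\in G_j\mid\text{the past before the window}\big)\le B_1/n.$$

Here the past includes the hidden states, and $B_1$ does not depend on $c$, $\tau$ or the window. If all $F_s$ exceed $b$, the test has stopped by the end of the window. The number of windows needed is therefore dominated by a geometric variable. For $n\ge2B_1$,

$$\mathrm{WADD}(T(c))\le\frac{n}{1-B_1/n}\le n+2B_1.$$

☐

The proof used the following variance bound.

**Lemma 3.** *Let $S$ be a uniformly ergodic HMM and let $f$ be bounded and measurable on $\mathsf O^m$. Fix any grid of consecutive blocks of length $m$, and let $F$ be the sum of $f$ over the complete blocks among the first $n$ observations. Then $\mathbb E(F-nS^m(f)/m)^2\le Bn$, where $B$ does not depend on $n$, the grid or the initial law.*

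*Proof.* Let $\xi_k$ be the $k$th block value minus $S^m(f)$. By (1), for $l>k$ the conditional mean of $\xi_l$ given everything up to the end of block $k$ is $\mathcal O(\lambda^{l-k})$, uniformly. Thus $|\mathbb E\xi_k\xi_l|=\mathcal O(\lambda^{|l-k|})$. Sum over $k,l$, and note that the number of complete blocks differs from $n/m$ by at most $2$. ☐

The key step is that finitely many scores serve the whole class, with an arbitrarily small loss of drift.

**Proposition 1.** *For every real $a<J$, there is a cover all of whose scores have drift greater than $a$.*

*Proof.* Suppose not, and list the scores with drift greater than $a$. For each $k$, choose $S_k\in\mathcal C$ for which none of the first $k$ listed scores is valid. Let $U$ and $H$ be given by Lemma 2.

We claim that all continuous $f,g$ on $\mathsf O^n$ with $\max_zU^n_z(e^f)\le1$ and $\max_zU^n_z(e^g)\le1$ satisfy

$$Q^n(f)+P^n(g)\le na. \tag{9}$$

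If not, subtract a small constant from $f$ and $g$ and approximate them in $\mathcal A_n$. This produces a listed score for which both maxima are strictly below $1$. By (7), it is valid for $S_k$ for all large $k$ in the subsequence. This contradicts the choice of $S_k$ and proves (9).

The function $(\nu,f)\mapsto Q^n(f)+1-U^n_\nu(e^f)$ is continuous and affine in $\nu$ on the compact convex set $\mathcal P(H)$. It is continuous and concave in $f\in C(\mathsf O^n)$. Under these conditions, Sion's minimax theorem [19] allows $\inf_\nu$ and $\sup_f$ to be exchanged. By (5),

$$\begin{aligned}\inf_\nu\mathrm{KL}(Q^n\|U^n_\nu)&=\sup_f\{Q^n(f)+1-\max_zU^n_z(e^f)\}\\&\le\sup_f\{Q^n(f)-\log\max_zU^n_z(e^f)\}\\&=\sup\{Q^n(f):\max_zU^n_z(e^f)\le1\}.\end{aligned}$$

The same holds for $P^n$. By (9), there are initial laws with

$$\mathrm{KL}(Q^n\|U^n_{\nu_n})+\mathrm{KL}(P^n\|U^n_{\nu'_n})\le na+1.$$

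Lemma 1 now gives $J\le a$, a contradiction. ☐

The false alarm guarantee is nonasymptotic.

**Theorem 2.** *For every $S\in\mathcal C$ and $c\ge0$, $\mathrm{ARL}_S(T(c))\ge e^c$.*

*Proof.* Let both streams follow $S$, and let $s$ be valid for $S$. Independence of the streams gives $\mathbb E[e^{s(k)}\mid\mathcal F_{(k-1)m}]\le1$. For each $i$, the process $\exp\sum_{l=i}^ks(l)$, $k\ge i-1$, is thus a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^b$ with probability at most $e^{-b}$. A union bound over $i$ gives $\mathbb P(T_s\le t)\le te^{-b}$.

Every cover contains a valid score, so $\mathbb P(T(c)\le t)\le Nte^{-b}=te^{-c}/2$. Hence

$$\mathrm{ARL}_S(T(c))\ge\int_0^{2e^c}(1-te^{-c}/2)\,dt=e^c.$$

☐

The lower bound of [2] concerns a known pre-change model, and Section V shows that it need not be tight here. The next theorem gives a tight one.

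**Theorem 3.** *Under Assumption 2, for every $a>J$ there are $S\in\mathcal C$ and $B<\infty$ such that every test $T$ satisfies*

$$\log\mathrm{ARL}_S(T)\le a\,\mathrm{WADD}(T)+B.$$

*Proof.* Choose $\gamma,\delta\in(0,1)$ with $(J+3\gamma)/(1-\delta)\le a$. Let $W$ be the HMM of pairs formed by independent copies of $Q$ and $P$. It is uniformly ergodic, and $W^n=Q^n\otimes P^n$.

*Step 1: removing the initial state.* Choose $r\ge1$ such that the hidden chain of $W$ is within $\delta/2$ of stationarity after $r$ steps from any state. Put $\delta'=\exp(-(4rC_0+2)/\delta)$. We claim that, for every initial law $\zeta$, every $n$ and every event $A$,

$$W^{r+n}_\zeta(A)\ge\delta\quad\Longrightarrow\quad(\mu^{\otimes2r}\otimes W^n)(A)\ge\delta'. \tag{10}$$

Draw hidden states $\xi_0\sim\zeta,\xi_1,\dots,\xi_r$. Couple $\xi_r$ with a state $\xi^*$ having the stationary law, so that they differ with probability at most $\delta/2$. Emit the first $r$ pairs from $\xi_1,\dots,\xi_r$, and generate the next $n$ pairs from the initial state $\xi^*$. The resulting law $W^*$ satisfies $W^*(A)\ge\delta/2$, and its last $n$ pairs have law $W^n$.

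Given those pairs and $\xi_1,\dots,\xi_r$, the first $r$ pairs have a product law with relative entropy at most $2rC_0$ from $\mu^{\otimes2r}$. Convexity and data processing therefore give

$$2rC_0\ge\mathrm{KL}(W^*\|\mu^{\otimes2r}\otimes W^n)\ge\frac\delta2\log\frac1{(\mu^{\otimes2r}\otimes W^n)(A)}-\log2.$$

This proves (10). Set $\varepsilon=\gamma\delta'/7$.

*Step 2: a dominated near-minimizer.* Choose $S_0\in\mathcal C$ for which the upper limit in (4) is below $J+\varepsilon$. Given a finite partition of $\mathsf O$, let $\Gamma$ be the kernel that replaces a point by a draw from $\mu$ conditioned on its cell, or from $\mu$ if that cell is $\mu$-null. Let $\bar S\in\mathcal C$ be $S_0$ with its emissions passed through $\Gamma$. Its emission laws are absolutely continuous with respect to $\mu$.

Both $Q^n\Gamma^{\otimes n}$ and $\bar S^n$ have $\mu^{\otimes n}$-densities that are constant on product cells. Since $Q^n\ll\mu^{\otimes n}$, the first law agrees with $Q^n$ on these cells. Thus

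$$\begin{aligned}\mathrm{KL}(Q^n\|\bar S^n)&=\mathrm{KL}(Q^n\|Q^n\Gamma^{\otimes n})+\mathrm{KL}(Q^n\Gamma^{\otimes n}\|\bar S^n)\\&\le n\int\mathrm{KL}(E_Q(x)\|E_Q(x)\Gamma)\,\pi_Q(dx)+\mathrm{KL}(Q^n\|S_0^n),\end{aligned}$$

by convexity and data processing. The integrand equals $\mathrm{KL}(E_Q(x)\|\mu)-\mathrm{KL}(E_Q(x)\Gamma\|\mu)$. It is at most $C_0$ and tends to zero along increasing generating partitions. The same argument applies to $P$. By dominated convergence, we can fix a partition such that $V^n=\bar S^n\otimes\bar S^n$ satisfies

$$\mathrm{KL}(W^n\|V^n)\le n(J+2\varepsilon)\quad\text{for all large }n. \tag{11}$$

*Step 3: concentration of the likelihood ratio.* Let $\Lambda_n=\log(dW^n/dV^n)$ and $a_0=J-\varepsilon$. Proposition 1 supplies a score that is valid for $\bar S$ and has drift greater than $a_0$. Let $F_n$ be its sum over the complete blocks up to time $n$. Validity gives $V^n(e^{F_n})\le1$. With expectations taken under $W^n$,

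$$\mathbb E(F_n-\Lambda_n)^+\le\mathbb Ee^{F_n-\Lambda_n}\le1.$$

Lemma 3 gives $\mathbb E(na_0-F_n)^+=o(n)$, so $\mathbb E(na_0-\Lambda_n)^+=o(n)$. Together with (11), this yields

$$\mathbb E(\Lambda_n-na_0)^+=\mathbb E\Lambda_n-na_0+\mathbb E(na_0-\Lambda_n)^+\le3\varepsilon n+o(n).$$

By Markov's inequality, there is $n_0$ such that $W^n(\Lambda_n>n(J+\gamma))\le\delta'/2$ for $n\ge n_0$. A change of measure then gives, for such $n$,

$$(\mu^{\otimes2r}\otimes W^n)(A)\ge\delta'\quad\Longrightarrow\quad(\mu^{\otimes2r}\otimes V^n)(A)\ge\tfrac12\delta'e^{-n(J+\gamma)}. \tag{12}$$

*Step 4: forcing false alarms.* Define $\eta\in(0,1)$ by $(1-\eta)^4=e^{-\gamma}$, and define $S$ by

$$K_S=(1-\eta)K_{\bar S}+\eta\pi_{\bar S},\qquad E_S=(1-\eta)E_{\bar S}+\eta\mu.$$

By Lemma 1, $S\in\mathcal C$. Consider the event that the first $r$ emissions use $\mu$, the $r$th transition is a restart, and the next $n$ transitions and emissions use $\bar S$. It shows that, for every $x$,

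$$S_x^{r+n}\ge\eta^{r+1}(1-\eta)^{2n}\,\mu^{\otimes r}\otimes\bar S^n. \tag{13}$$

Let $d=\mathrm{WADD}(T)$, which we may assume finite. Put $n=\max\{n_0,\lceil d/(1-\delta)\rceil\}$ and $\ell=r+n$. For an observed history $h$ of length $\tau-1$, let $A_h$ be the set of continuations of length $\ell$ on which $T\le\tau-1+\ell$.

By Markov's inequality, $\mathbb P_\tau(A_h\mid h)\ge1-d/\ell\ge\delta$ for $(P^{\tau-1}\otimes P^{\tau-1})$-almost every $h$. The conditional law of the continuation has the form $W_\zeta^\ell$. For these $h$, (10), (12) and (13) give

$$(S_x^\ell\otimes S_y^\ell)(A_h)\ge\beta:=\tfrac12\delta'\eta^{2r+2}e^{-n(J+2\gamma)}\quad\text{for all }x,y.$$

The exceptional histories are also null under $S$, because $S^{\tau-1}\ll\mu^{\otimes(\tau-1)}\ll P^{\tau-1}$. Taking $\tau=1,\ell+1,2\ell+1,\dots$ shows that $\mathbb P(T>k\ell)\le(1-\beta)^k$ when both streams follow $S$. Therefore

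$$\log\mathrm{ARL}_S(T)\le\log(\ell/\beta)\le n(J+3\gamma)+B'\le ad+B,$$

where $B'$ and $B$ do not depend on $T$. ☐

Theorems 1–3 solve (3) to first order.

**Corollary 1.** *Suppose that Assumption 2 holds and $P^i\ne Q^i$ for some $i$. The test $T(\log\psi)$ is feasible in (3), and as $\psi\to\infty$,*

$$\mathrm{WADD}(T(\log\psi))\sim\mathrm{WADD}^*(\psi)\sim\frac{\log\psi}{J(P,Q)}.$$

## V. Evaluation of the Constant

### A. General Bounds

Let $\Delta_i=\|P^i-Q^i\|$. Let $t_0\ge1$ be an integer such that $\|K_S^{t_0}(x)-K_S^{t_0}(y)\|\le1/2$ for all $S\in\mathcal C$ and all $x,y$. Under (1), it suffices that $R\lambda^{t_0}\le1/4$.

**Proposition 2.** *For every $i\ge1$,*

$$J\ge\frac{\Delta_i^2}{4(t_0+i-1)}.$$

*If $\mathcal C=\mathcal C_{\rm erg}(R,\lambda)$ with $R\ge1$ and $P\in\mathcal C$, then $J\le\log(1/\lambda)$.*

*Proof.* We use a standard martingale argument. Fix a stationary $S\in\mathcal C$ and a measurable $A\subset\mathsf O^i$. Put $L=t_0+i-1$ and

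$$\xi_t=\mathbf 1\{(X'_t,\dots,X'_{t+i-1})\in A\}-S^i(A).$$

As $t$ runs through one residue class modulo $L$, the blocks $(X_l,X'_l)_{t\le l<t+i}$ form a Markov chain whose kernel contracts oscillations by a factor $1/2$. Each Doob martingale increment of the sum of $\xi_t$ over this class therefore has conditional range at most $\sum_{l\ge0}2^{-l}=2$. Hoeffding's lemma, followed by Hölder's inequality over the $L$ classes, gives

$$\log\mathbb E\exp\Big(u\sum_{t=1}^n\xi_t\Big)\le\frac{nLu^2}{2},\qquad u\in\mathbb R. \tag{14}$$

Apply (5) to $Q$ with $u\sum\xi_t$, and to $P$ with $-u\sum\xi_t$. Adding the two bounds gives $J\ge u(Q^i(A)-P^i(A))-Lu^2$. Optimizing over $u$ and $A$ proves the first claim.

For the second claim, build $S$ on two copies of the state space. On the first copy it behaves as $P$. On the second it emits as $Q$, moves by $K_Q$ with probability $\lambda$, and otherwise jumps to the first copy with law $\pi_P$. From the second copy, the distance to stationarity after $t$ steps is $\lambda^t$, so $S\in\mathcal C$. We have $S^n=P^n$, while starting from $\pi_Q$ on the second copy gives a law at least $\lambda^nQ^n$. Now apply (6). ☐

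To compare with [4], let $D$ be the MMD between $P^2$ and $Q^2$ for a kernel with values in $[0,1]$. Functions in the unit ball of its Hilbert space have oscillation at most $\sqrt2$, so $D\le\sqrt2\Delta_2$. Our coefficient of $\log\psi$ is thus at most

$$8(t_0+1)/D^2.$$

The bounds in [4] give a coefficient of at least $m/(qD)$, where $m$ is their block size and $q$ their ARL exponent. Their conditions force $q\le m^{-1/2}$ and $m\ge16R/((1-\lambda)D^2)$. That coefficient is therefore at least $64(R/(1-\lambda))^{3/2}D^{-4}$.

### B. The Least Favorable Change

For $0<\Delta<1$, define $u>0$ and $\rho$ by

$$\sinh u=\frac{1-\lambda}{1+\lambda}\frac{\Delta}{\sqrt{1-\Delta^2}},\qquad\rho=\frac{1+\lambda}{2}\cosh u+\frac{1-\lambda}{2\sqrt{1-\Delta^2}}.$$

Then $\rho>1$ is the larger root of $z^2-(1+\lambda)z\cosh u+\lambda=0$.

**Theorem 4.** *Let $\mathcal C=\mathcal C_{\rm con}(\lambda)$ and $|\mathsf O|\ge2$. The minimum of $J(P,Q)$ over pairs with $\Delta_1\ge\Delta$ is $2(u\Delta-\log\rho)$. It is attained by a pair in $\mathcal C$ satisfying Assumption 2.*

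Two-state chains are also extremal in the Hoeffding bounds for reversible chains in [20]. The argument below needs no reversibility.

*Proof.* Choose $f:\mathsf O\to\{-1,1\}$ with $Q^1(f)-P^1(f)\ge2\Delta$, and put $F_n=\sum_{t\le n}f(X'_t)$. By (5), the lower bound follows once we show that every $S\in\mathcal C$ satisfies

$$S^n(e^{uF_n})\,S^n(e^{-uF_n})\le\rho^{2n}. \tag{15}$$

Let $\alpha_t$ and $\beta_t$ be the laws of $(X_t,X'_t)$ after reweighting the stationary model by $e^{uF_{t-1}}$ and $e^{-uF_{t-1}}$, respectively, and normalizing. Put $\theta_t=\|\alpha_t-\beta_t\|$, so that $\theta_1=0$. The left side of (15) equals $\prod_{t\le n}\alpha_t(e^{uf})\beta_t(e^{-uf})$. By the arithmetic–geometric mean inequality, its $t$th factor is at most $(\cosh u+\theta_t\sinh u)^2$.

Reweighting by $e^{\pm uf}$ raises a probability $p$ to at most

$$\phi(p)=\frac{pe^u}{pe^u+(1-p)e^{-u}},$$

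which is increasing and concave in $p$. Since $\alpha_t(A)+\beta_t(A^c)\le1+\theta_t$ for every $A$, the reweighted laws are at distance at most $2\phi((1+\theta_t)/2)-1$. One transition contracts this distance by $\lambda$. Hence

$$\theta_{t+1}\le\lambda\frac{\sinh u+\theta_t\cosh u}{\cosh u+\theta_t\sinh u}.$$

The right side is increasing in $\theta_t$. It has a fixed point $\theta_*>0$, where $(1,\theta_*)^\top$ is the Perron vector of

$$\begin{pmatrix}\cosh u&\sinh u\\\lambda\sinh u&\lambda\cosh u\end{pmatrix}.$$

The Perron root is $\rho=\cosh u+\theta_*\sinh u$. Induction gives $\theta_t\le\theta_*$, which proves (15).

For equality, label two points of $\mathsf O$ as $\pm1$. Let $S$ be the directly observed chain with $K_S(x,y)=(1+\lambda xy)/2$. The matrix $K_S(x,y)e^{uy}$ has Perron root $\rho$ and a positive right eigenvector $v$. Let $Q$ be the directly observed chain with

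$$K_Q(x,y)=\frac{K_S(x,y)e^{uy}v(y)}{\rho\,v(x)},$$

and let $P$ be its mirror image. Both have positive transition probabilities and contraction coefficient $\det K_Q=\lambda/\rho^2<\lambda$. The stationary mean of $Q$ is the logarithmic derivative of the Perron root with respect to $u$, which equals $\Delta$. Thus $\Delta_1=\Delta$. Telescoping the likelihood ratios shows that both relative entropy rates to $S$ equal $u\Delta-\log\rho$. ☐

For this pair, the relative entropy rate from $Q$ to $P$ is $2u\Delta$, which is strictly larger than $J$. For example, if $\lambda=0.5$ and $\Delta=0.6$, the optimal coefficient of $\log\psi$ is about $7.53$, against $3.37$ for known models. The model-based lower bound is therefore not attainable in general in problem (3).

If $f$ is given, one explicit CuSum attains the constant in Theorem 4. Use the increments

$$u(f(X'_t)-f(Y'_t))-2\log\rho-1/\log\psi$$

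and the threshold $\log(2\psi\log\psi)$. By (15) and a union bound over intervals, a false alarm occurs by time $t$ with probability at most $t/(2\psi)$. The delay bound follows as in Theorem 1.

### C. Unknown Mixing Constants

Both the test of [4] and the test (8) use a mixing bound. The next result shows that this is necessary for logarithmic delay, and that any diverging factor is enough to do without it. Call a family $(T_\psi)$ *eventually valid* if, for each uniformly ergodic $S$, $\mathrm{ARL}_S(T_\psi)\ge\psi$ for all $\psi\ge\psi_0(S)$.

**Corollary 2.** *Every eventually valid family has $\mathrm{WADD}(T_\psi)/\log\psi\to\infty$ for every pair satisfying Assumption 2. Conversely, for any $\omega(\psi)\to\infty$, some eventually valid family has $\mathrm{WADD}(T_\psi)=\mathcal O(\omega(\psi)\log\psi)$ for every pair with different observation laws.*

*Proof.* Given $a>0$, choose $R\ge1$ and $\lambda$ such that $P\in\mathcal C_{\rm erg}(R,\lambda)$ and $\log(1/\lambda)<a$. For this class, $J<a$ by Proposition 2. The single model $S$ of Theorem 3 gives $\liminf\mathrm{WADD}(T_\psi)/\log\psi\ge1/a$. Let $a\to0$.

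For the converse, take a countable generating algebra of each $\mathsf O^i$. List all their members as $A_j\subset\mathsf O^{i_j}$ with $i_j\le j$. For large $\psi$, put $k=\lfloor\omega(\psi)^{1/4}\rfloor$ and $n=k^4\lceil\log\psi\rceil$. In successive windows of length $n+k$, compute the frequencies of $A_1,\dots,A_k$ over the first $n$ starting positions. Stop at the end of a window if some frequency differs between the streams by more than $1/k$.

For a fixed $S$ and large $\psi$, (14) holds for all these sets with $L\le2k$. The false alarm probability per window is then at most $2k\psi^{-k/8}$, which is eventually below $1/(2\psi)$. As in Theorem 2, the ARL is at least $\psi$.

After a change, some fixed $A_j$ has different probabilities under $P$ and $Q$. Apply Lemma 3 to each of its $i_j$ block alignments. Every complete post-change window triggers an alarm with conditional probability tending to one, uniformly in the past. The WADD is therefore $\mathcal O(n)$. ☐

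## VI. Conclusion

Under Assumption 2, the optimal WADD for data-driven QCD in uniformly ergodic HMMs is asymptotic to $\log\psi/J(P,Q)$, and one test attains it for all pairs. This replaces the order-level guarantee of [4] by an exact constant. The general test is information-theoretic: good covers are found by compactness, and we give neither an efficient way to list them nor an explicit remainder in Theorem 1. Both questions remain open.
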